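\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\Iter}{\operatorname{Iter}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\e}{\mathrm e}

\title{The iteration complexity of multilevel circulant preconditioning\\ for symbols with a single zero:\\ spectral analysis and an application to staggered DG methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the preconditioned conjugate gradient (PCG) method can be on ill-conditioned multilevel Toeplitz systems when the preconditioner is circulant. In this setting circulants are known to give neither a proper cluster nor spectral equivalence in general, and the classical iteration bounds grow like a power of the partial size $n$.

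We consider $d\ge2$ levels, symbols comparable to $|\theta|^\alpha$ with $\alpha>1$, a fixed tolerance and exact arithmetic. We construct an explicit circulant for which the preconditioned spectrum lies in $O(\log\log n)$ short intervals and PCG needs only $\exp(O((\log\log n)^2))$ iterations. Conversely, for every positive definite circulant there is a symbol in the class that requires $\exp(\Omega((\log\log n)^2))$ iterations. For $1<\alpha<3$ the bounds match to leading order, and the minimax count is $2^{(1/2+o(1))(\log_2\log_2n)^2}$. Even a circulant tailored to the matrix needs $\Omega(\log\log n)$ iterations. The upper bound extends to variable coefficients and to the pressure matrix of the two-dimensional quadratic staggered discontinuous Galerkin (DG) method for the incompressible Navier--Stokes equations.
\end{abstract}

\section{Introduction}

Semi-implicit schemes for incompressible flow solve a discrete Poisson problem for the pressure at each time step. For the staggered DG scheme of \cite{FD} on an $n\times n$ grid, Dumbser et al.\ \cite{source} showed that the pressure matrix is a two-level block Toeplitz matrix plus a boundary term. For quadratic elements they found that the least eigenvalue of its symbol has a zero of order two. With a Strang-type circulant preconditioner, their average PCG count rose only from $24.6$ at $n=10$ to $38.3$ at $n=50$. These experiments lead to the question studied here: how few iterations can a multilevel circulant preconditioner deliver?

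For one level, circulant preconditioning is very successful \cite{Strang,CN}. For several levels the theory is largely negative. Serra-Capizzano and Tyrtyshnikov \cite{ST} proved that circulant-like algebras do not in general produce a proper cluster. Noutsos, Serra-Capizzano and Vassalos \cite{NSV} proved that, for symbols with zeros, spectral equivalence fails in general, even if a bounded number of outliers is allowed. For second order elliptic problems, R.~Chan and T.~Chan \cite{CC} obtained a condition number $O(n)$, and hence $O(\sqrt n)$ iterations. To our knowledge, all previous iteration bounds for multilevel circulant preconditioners on such problems grow like a power of $n$. Optimal solvers have instead been built by other means, such as multigrid \cite{ADS}.

The negative results concern one cluster, however, and PCG is also fast when the spectrum consists of a few clusters that are far apart. We show that such a spectrum can be created. We rescale a Strang-like circulant on each dyadic frequency shell, by a factor determined by the largest power of two that divides the index of the shell. All the outliers caused by the boundary then fall into $O(\log\log n)$ clusters. For symbols comparable to $|\theta|^\alpha$, $\alpha>1$, the count in exact arithmetic becomes $\exp(O((\log\log n)^2))$, which is smaller than every power of $n$. We also prove that, for $d\ge2$, this is the right order for the best positive definite circulant that has to serve the whole class of symbols.

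The estimates that turn clusters into iteration counts are of a known type. Products of Chebyshev polynomials on several intervals go back to Axelsson \cite{Ax}; see also \cite{SCH}. Upper and lower bounds for widely separated intervals appear in \cite{KMS}. We prove the versions that we need. The new parts are the preconditioner, the description of its spectrum, and the obstruction that applies to all circulants.

Section~\ref{sec:over} states the main results. Section~\ref{sec:spec} locates the spectrum of the preconditioned matrix. Section~\ref{sec:prec} proves the iteration bounds and treats the staggered DG matrix. Section~\ref{sec:conc} lists open problems.

\section{Overview}\label{sec:over}

Fix $d\ge2$, $\alpha>1$ and $\gamma>1$. Unless stated otherwise, constants depend only on these three numbers, and $n$ is sufficiently large. We write $\log$ for $\log_2$ and set
\[
\ell=\log\log n,\qquad q=\lceil(\alpha-1)/2\rceil,\qquad \beta=\alpha-1 .
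\]
Thus $2q-1<\alpha\le 2q+1$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ denote inequalities up to constants, in the sense of quadratic forms for Hermitian matrices.

For $f\in L^1((-\pi,\pi)^d)$ let $T_n(f)=[\hat f_{x-y}]$, with $x,y\in\{0,\dots,n-1\}^d$. Our reference matrix is
\[
T=T_n(f_\alpha),\qquad f_\alpha(\theta)=\sum_{i=1}^d\varphi(\theta_i),\qquad \varphi(t)=|2\sin(t/2)|^\alpha .
\]
Note that $f_\alpha\asymp|\theta|^\alpha$. For $\alpha=2$, $T$ is the finite difference Dirichlet Laplacian. A $d$-level circulant is a matrix that has as eigenvectors the Fourier vectors $n^{-d/2}(\e^{-\iota\langle x,\theta\rangle})_x$, where $\iota^2=-1$ and $\theta$ runs over the grid $\frac{2\pi}{n}\mathbb Z^d\cap(-\pi,\pi]^d$.

For Hermitian positive definite (HPD) matrices $A$ and $C$, let $\Iter(A,C;\epsilon)$ be the least degree of a real polynomial $p$ with $p(0)=1$ and $|p|\le\epsilon$ on $\spec(C^{-1}A)$. By \cite{Gr}, this is the least number of PCG steps that, in exact arithmetic, reduces the $A$-norm of every initial error by the factor $\epsilon$. We put $\Iter(A,C)=\Iter(A,C;1/2)$.

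\begin{Definition}
Let $B=\lfloor\log(n/(8q))\rfloor$. The \emph{shell index} of a frequency is
\[
b(\theta)=\min\{B,\lfloor\log(\pi/\|\theta\|_\infty)\rfloor\},\qquad b(0)=B .
\]
Let $P_b$ be the orthogonal projection onto the span of the Fourier vectors with $b(\theta)=b$. For $b\ge1$ let $w(b)$ be the largest power of two dividing $b$, and let $w(0)=0$. Define the circulants
\begin{equation}\label{eq:R}
S=\sum_{b=0}^B2^{-\alpha b}P_b,\qquad R=\sum_{b=0}^B2^{-\alpha b-\beta w(b)}P_b .
\end{equation}
\end{Definition}

The eigenvalues of $S$ are comparable to $f_\alpha(\theta)+n^{-\alpha}$, so $S$ plays the role of the corrected Strang preconditioner. The new preconditioner is $R$. For $\alpha=2$ it divides $S$, on the shells $1,2,3,\dots$, by
\[
2,\ 4,\ 2,\ 16,\ 2,\ 4,\ 2,\ 256,\ 2,\ \dots
\]
A solve with $R$ costs two FFTs and a diagonal scaling.

\begin{Theorem}\label{th:upper}
Let $A$ be Hermitian with $T\le A\le\gamma T$, and let $0<\epsilon\le1/2$. If $\alpha$ is not an odd integer, then
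\[
\Iter(A,R;\epsilon)\le 2^{\,q\ell^2/2+O(\ell\log\ell)}\ln(2/\epsilon).
\]
If $\alpha$ is an odd integer, then $\Iter(A,R;\epsilon)\le2^{O(\ell^2)}\ln(2/\epsilon)$.
\end{Theorem}

Scaling $A$ does not change the count. The theorem therefore covers $T_n(f)$ for every measurable $f\asymp|\theta|^\alpha$. It also covers the standard finite difference Dirichlet matrices of $-\nabla\cdot(a\nabla u)$ with $1\le a\le\gamma$.

\begin{Theorem}\label{th:lower}
Let $C$ be any HPD $d$-level circulant.
\begin{enumerate}
\item Every Hermitian $A$ with $T\le A\le\gamma T$ satisfies $\Iter(A,C)\gtrsim\ell$.
\item There is a continuous even symbol $f$, depending on $n$ and $C$, with $f_\alpha\le f\le\gamma f_\alpha$ and
\[
\log\Iter(T_n(f),C)\ge\frac{\ell^2}{2\log(q+1)}-O(\ell\log\ell).
\]
\item If $C\asymp S$ and $\alpha$ is not an odd integer, this symbol can be chosen with $\Iter(T_n(f),C)\ge n^c$. Here $c>0$ depends also on the constants in $C\asymp S$.
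\end{enumerate}
\end{Theorem}

By the first item, no HPD circulant gives a bounded number of iterations, even for the Laplacian. The third item shows that, in the second order case for instance, a good circulant for the whole class has to be far from the symbol. The two theorems together give the following result.

\begin{Corollary}\label{cor:minimax}
Let $\mathcal I_n=\min_C\max_{f_\alpha\le f\le\gamma f_\alpha}\Iter(T_n(f),C)$, where $C$ ranges over the HPD $d$-level circulants. Then $\log\mathcal I_n\asymp(\log\log n)^2$. If $1<\alpha<3$, then
\[
\log\mathcal I_n=\tfrac12\ell^2+O(\ell\log\ell).
\]
\end{Corollary}

\section{Spectral analysis}\label{sec:spec}

We locate the eigenvalues of $R^{-1}T$ in three steps:
\begin{itemize}
\item $T$ is replaced by the sum of $S$ and a projection supported on the boundary;
\item faces, edges and corners are decoupled into independent rank-one terms;
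\item the secular equation of each rank-one problem is solved up to small factors.
\end{itemize}

\subsection{Background and definitions}

The eigenvalues of the pencil $(A,C)$ are those of $C^{-1}A$. By the min-max principle, if each of the two forms is changed by a factor at most $K$, every ordered eigenvalue changes by a factor at most $K^2$. We use this repeatedly.

Let $Y$ be the space of vectors supported in $\{x:\min_ix_i<q\}$, and let $\Pi$ be the orthogonal projection onto $Y$. Put
\[
M=S+\Pi,\qquad \beta_r=\alpha-1-2r>0\quad(0\le r<q),
\]
so that $\beta_0=\beta$. Let $\Lambda=(\log n)^2$ if $\alpha$ is an odd integer, and $\Lambda=2$ otherwise. For $0\le x<n$ let $\delta(x)=\min(x+1,n-x)$, and let $W$ be the diagonal matrix with entries $\sum_i\delta(x_i)^{-\alpha}$. The objects $T,S,P_b,Y,\Pi,M,W$ also make sense for one level, and we use the same letters when a proof works with one level.

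\subsection{Toeplitz matrices as low rank perturbations of circulants}

The next lemma is a discrete form of the classical Hardy and trace inequalities.

\begin{Lemma}\label{lem:model}
We have $W\lesssim T$ and $M\lesssim T\lesssim\Lambda M$.
\end{Lemma}

\begin{proof}
Each of $T,W,S,\Pi$ is equivalent to the Kronecker sum of $d$ copies of its one-level version. So it suffices to treat one level.

Let $u^0$ and $u^{\rm per}$ be the extensions of $u\in\mathbb C^n$ to $\mathbb Z$ by zero and by periodicity. Let $\nabla_hu(x)=u(x)-u(x-h)$, where $h$ runs over $1,2,4,\dots$. Since $2q+2>\alpha$, we have $\sum_hh^{-\alpha}|1-\e^{\iota h\theta}|^{2q+2}\asymp|\theta|^\alpha$ on $[-\pi,\pi]$. Hence
\[
u^*Tu\asymp\sum_hh^{-\alpha}\|\nabla_h^{q+1}u^0\|^2_{\mathbb Z},\qquad
u^*Su\asymp n^{-\alpha}\|u\|^2+\sum_hh^{-\alpha}\|\nabla_h^{q+1}u^{\rm per}\|^2_{\mathbb Z/n\mathbb Z}.
\]
The two differences agree for $(q+1)h\le x<n$. The squares of their remaining values sum to at most a constant times $\sum_{\delta(x)\le(q+1)h}|u_x|^2$. Summation over $h$ gives $T\lesssim S+W$ and $S\lesssim T+W$.

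Moreover, $\nabla_h^{q+1}u^0(x)=u^0(x)$ for $x<h$, and $\nabla_h^{q+1}u^0(x+(q+1)h)=\pm u^0(x)$ for $x\ge n-h$. Thus $\sum_{\delta(x)\le h}|u_x|^2\le2\|\nabla_h^{q+1}u^0\|^2$, and so $W\lesssim T$. Since $\Pi\lesssim W$, we obtain $M\lesssim T$.

It remains to prove $W\lesssim\Lambda M$. From now on vectors are extended periodically. Let $Nu$ be the polynomial of degree less than $q$ that interpolates $u$ at $0,\dots,q-1$. Then $|Nu(x)|\lesssim(1+|x|)^{q-1}\|\Pi u\|$. Because $\alpha>2q-1$,
\begin{equation}\label{eq:hardy}
u^*Wu\lesssim\sum_{|x|\le n/2}\frac{|u(x)|^2}{(1+|x|)^{\alpha}}
\lesssim\|\Pi u\|^2+\sum_{0\le a\le\log n}2^{-\alpha a}\sum_{|x|\le2^a}|(u-Nu)(x)|^2 .
\end{equation}
Write $u_b=P_bu$. The Cauchy--Schwarz inequality in frequency gives $\|\nabla_1^ru_b\|_\infty\lesssim2^{-b(r+1/2)}\|u_b\|$ for $0\le r\le q$. It follows that
\[
\sum_{|x|\le2^a}|(u_b-Nu_b)(x)|^2\lesssim
\begin{cases}2^{(a-b)(2q+1)}\|u_b\|^2,&a\le b,\\ 2^{(a-b)(2q-1)}\|u_b\|^2,&b<a\le\log n.\end{cases}
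\]
The first case uses $|(u_b-Nu_b)(x)|\lesssim(1+|x|)^q\|\nabla_1^qu_b\|_\infty$. In the second, $u_b$ and $Nu_b$ are bounded separately, the latter by Newton's formula.

Put $\sigma=\min(\alpha-2q+1,\,2q+1-\alpha)\ge0$. The last term of \eqref{eq:hardy} is at most a constant times
\[
\sum_a\Big(\sum_b2^{-\sigma|a-b|/2}\,2^{-\alpha b/2}\|u_b\|\Big)^2 .
\]
If $\sigma>0$, Young's inequality bounds this by $O(u^*Su)$. If $\sigma=0$, that is if $\alpha$ is odd, the Cauchy--Schwarz inequality bounds it by $O((\log n)^2u^*Su)$.
\end{proof}

\subsection{Analysis of the low rank term}

The faces of the boundary intersect, so they cannot be treated separately by Fourier analysis. We show that the forms $y\mapsto\|P_by\|^2$ on $Y$ can still be diagonalized simultaneously, up to constants.

\begin{Definition}
A \emph{pair} $(X,Y)$ consists of a finite-dimensional orthogonal sum $X=X_0\oplus\dots\oplus X_B$, with projections $P_b$, and a subspace $Y\subset X$. Vectors in $X_b$ have \emph{degree} $b$. The pair is \emph{$K$-split} if $Y$ has a basis $(y_i)$, with labels $\rho_i\in\{\frac12,\frac32,\dots,q-\frac12\}$ and $k_i\in\{0,\dots,B\}$, such that for all $b$ and all coefficients $c_i$
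\begin{equation}\label{eq:split}
K^{-1}\sum_{i:\,k_i\ge b}4^{-\rho_ib}|c_i|^2\le\Big\|P_b\sum_ic_iy_i\Big\|^2\le K\sum_{i:\,k_i\ge b}4^{-\rho_ib}|c_i|^2 .
\end{equation}
The \emph{product} of two pairs is $(X\otimes X',\,Y\otimes X'+X\otimes Y')$, where $X_a\otimes X'_{a'}$ has degree $\min(a,a')$.
\end{Definition}

By \eqref{eq:split}, $P_by_i=0$ for $b>k_i$. For fixed $b$, the vectors
\begin{equation}\label{eq:riesz}
e_{b,i}=2^{\rho_ib}P_by_i\qquad(k_i\ge b)
\end{equation}
form a basis of $P_bY$ whose Gram matrix lies between $K^{-1}I$ and $KI$.

\begin{Lemma}\label{lem:tensor}
The product of a $K$-split pair and a $K'$-split pair is $O(KK')$-split.
\end{Lemma}

\begin{proof}
Change the inner product on each $P_bY$ so that the vectors \eqref{eq:riesz} become orthonormal, and keep it on the orthogonal complement in $X_b$. Do the same for the second pair. Squared norms in the product change by a factor at most $KK'$. Each pair is now an orthogonal sum of pairs of two types:
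\begin{itemize}
\item[(i)] a line of a single degree, with the zero subspace;
\item[(ii)] $\mathbb C^{k+1}$, whose $i$-th coordinate has degree $i$, with the subspace spanned by $v=(2^{-\rho i})_{i=0}^k$.
\end{itemize}
The product distributes over orthogonal sums, so it suffices to consider these types. The product of two pairs of type (i) has the zero subspace. The product of a pair of type (ii) with a line of degree $k'$ is $2$-split, with the single label $(\rho,\min(k,k'))$.

Consider two pairs of type (ii), with data $(\rho,k,v)$ and $(\rho',k',v')$. We may assume $\rho\le\rho'$. The subspace of the product consists of the arrays $y_{ij}=v_iv'_j(g_j+h_i)$, where $(g,h)$ is determined up to adding a constant to $g$ and subtracting it from $h$. As coordinates we use
\[
s_j=g_j+h_{\min(j,k)}\quad(0\le j\le k'),\qquad t_i=h_{i+1}-h_i\quad(0\le i<k).
\]
If $b>\min(k,k')$ then $P_by=0$. Otherwise, with $H_i=h_{\min(i,k)}-h_b$,
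\begin{equation}\label{eq:shell}
\|P_by\|^2=v_b^2\sum_{j=b}^{k'}(v'_j)^2|s_j-H_j|^2+(v'_b)^2\sum_{i=b+1}^kv_i^2|s_b+H_i|^2 .
\end{equation}
Put
\[
U=v_b^2\sum_{j=b}^{k'}|v'_js_j|^2,\qquad V=(v'_b)^2\sum_{i=b}^{k-1}|v_it_i|^2 .
\]
The $H_i$ are partial sums of the $t_i$, and the weights decay geometrically. Young's inequality, together with $t_i=H_{i+1}-H_i$ for the reverse bound, gives
\begin{equation}\label{eq:young}
(v'_b)^2\sum_{i=b+1}^kv_i^2|H_i|^2\asymp V,\qquad
v_b^2\sum_{j=b}^{k'}(v'_j)^2|H_j|^2\lesssim \sum_{i=b}^{k-1}4^{-\rho b-\rho'i}|t_i|^2\le V .
\end{equation}
The last step uses $(\rho'-\rho)(i-b)\ge0$. Therefore $\|P_by\|^2\lesssim U+V$.

Conversely, the term $j=b$ in \eqref{eq:shell} gives $v_bv'_b|s_b|\le\|P_by\|$. The second sum in \eqref{eq:shell} and \eqref{eq:young} then give $V\lesssim\|P_by\|^2$, and after that the first sum gives $U\lesssim\|P_by\|^2$. So \eqref{eq:split} holds for the coordinates $v'_js_j$, with labels $(\rho,\min(j,k))$, and $v_it_i$, with labels $(\rho',\min(i,k'))$.
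\end{proof}

\begin{Lemma}\label{lem:split}
The pair $(\mathbb C^{n^d},Y)$, with degrees given by the shells, is $O(1)$-split. For one level, the labels are $(r+\frac12,B)$, $0\le r<q$.
\end{Lemma}

\begin{proof}
Since $b(\theta)=\min_ib(\theta_i)$, the pair is the product of $d$ one-level pairs. By Lemma~\ref{lem:tensor} it suffices to treat one level. Define $y_r\in Y$ by $\sum_xy_r(x)\e^{\iota x\theta}=(\e^{\iota\theta}-1)^r$, and put $z_\theta=2^b(\e^{\iota\theta}-1)$. Then
\[
\Big\|P_b\sum_rc_ry_r\Big\|^2=\frac1n\sum_{b(\theta)=b}\Big|\sum_{r<q}2^{-rb}c_rz_\theta^r\Big|^2 .
\]
The sum has $O(n2^{-b})$ terms and $|z_\theta|\le\pi$, which gives the upper bound in \eqref{eq:split}. The interval $(\pi2^{-b-1},\pi2^{-b}]$ contains at least $\lfloor n2^{-b-2}\rfloor\ge2q$ grid points. From them we can form $\gtrsim n2^{-b}$ disjoint $q$-tuples, in each of which the $z_\theta$ are at distance $\gtrsim1$ from one another. Lagrange interpolation on each tuple gives the lower bound.
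\end{proof}

\subsection{The spectrum of the preconditioned matrix}

\begin{Theorem}\label{th:clusters}
Let
\[
\mathcal T=\{0\}\cup\{(\beta+\beta_r)2^j:\ r,j\in\mathbb Z,\ 0\le r<q,\ 0\le j\le\ell+2\}.
\]
There are constants $c_1,c_2>0$ such that every Hermitian $A$ with $T\le A\le\gamma T$ satisfies
\[
\spec(R^{-1}A)\subset\bigcup_{t\in\mathcal T}[\,c_12^t,\ c_2\Lambda\ell\,2^t\,].
\]
\end{Theorem}

For $\alpha=2$ the clusters are located at $1,4,16,256,65536,\dots$.

\begin{proof}
By Lemma~\ref{lem:model}, it suffices to show that every eigenvalue $\lambda$ of $(M,R)$ satisfies
\begin{equation}\label{eq:goal}
2^t\lesssim\lambda\lesssim\ell\,2^t\quad\text{for some }t\in\mathcal T .
\end{equation}
Note that, for each power of two $h$ with $1\le h\le4\log n$, the numbers $\beta h$ and $2\beta h$ are within distance $\beta$ of $\mathcal T$.

\emph{Reduction to rank one.} Take the basis of Lemma~\ref{lem:split}. A vector $u$ is parametrized by the numbers $\zeta_{b,i}=2^{-\alpha b/2}\langle u,e_{b,i}\rangle$, $b\le k_i$, and by the components $u_b^\perp$ of $P_bu$ orthogonal to $P_bY$. We have
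\[
2^{-\alpha b}\|P_bu\|^2\asymp\sum_i|\zeta_{b,i}|^2+2^{-\alpha b}\|u_b^\perp\|^2 .
\]
Summing \eqref{eq:split} over $b$ gives $\|\sum c_iy_i\|^2\asymp\sum|c_i|^2$. Hence
\[
\|\Pi u\|^2\asymp\sum_i|\langle u,y_i\rangle|^2=\sum_i\Big|\sum_{b\le k_i}2^{(\alpha-2\rho_i)b/2}\zeta_{b,i}\Big|^2 .
\]
Put $D_b=2^{\beta w(b)}$. Up to constant factors in both forms, $(M,R)$ is thus a direct sum of scalar pencils with eigenvalues $D_b$, which satisfy \eqref{eq:goal}, and of pencils
\[
\big(I+vv^*,\ \operatorname{diag}(D_b^{-1})_{b=0}^k\big),\qquad v_b=2^{\beta_rb/2},
\]
with $0\le r<q$ and $k\le B$.

\emph{The secular equation.} Let $\lambda$ be an eigenvalue of one of the latter pencils. Since $0\le w(b)\le b$, we have $1\le\lambda\lesssim2^{2\beta B}$. If $\lambda<2^\beta$ we are done. Otherwise choose a power of two $h\ge1$ with $2^{\beta h}\le\lambda<2^{2\beta h}$. Then $h\le4\log n$. We may assume $2^{\beta h+1}\le\lambda\le2^{2\beta h-1}$, since otherwise \eqref{eq:goal} holds.

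Now $D_b\ge2\lambda$ if $w(b)\ge2h$, and $D_b\le\lambda/2$ if $w(b)\le h$. The eigenvalue equation reads
\[
1+\sum_{b\le k,\ w(b)\ge2h}\frac{2^{\beta_rb}D_b}{D_b-\lambda}=\sum_{b\le k,\ w(b)\le h}\frac{2^{\beta_rb}D_b}{\lambda-D_b}.
\]
Let $a$ be the largest multiple of $2h$ not exceeding $k$. The left side is comparable to $2^{\beta_ra}$. Therefore
\begin{equation}\label{eq:sec}
\lambda\asymp\sum_{b\le k,\ w(b)\le h}2^{E(b)},\qquad E(b)=\beta_r\big(b+w(b)-a\big)+(\beta-\beta_r)w(b).
\end{equation}
For a fixed value of $w(b)$ the terms form a geometric progression, and $w(b)$ takes $O(\ell)$ values. So the sum lies between its largest term and $O(\ell)$ times that term.

Suppose $k<a+h$. For every $b>0$ in the sum, both $b$ and $a+h$ are multiples of $w(b)$, so $b+w(b)\le a+h$. This inequality also holds for $b=0$. Hence $E(b)\le\beta h$ and $2^{\beta h}\le\lambda\lesssim\ell\,2^{\beta h}$.

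Suppose $k\ge a+h$. In the same way $b+w(b)\le a+2h$, so $E(b)\le(\beta+\beta_r)h$, with equality at $b=a+h$. Then \eqref{eq:sec} gives \eqref{eq:goal} with $t=(\beta+\beta_r)h$.
\end{proof}

\section{Preconditioning and iteration counts}\label{sec:prec}

\subsection{Polynomials on several intervals}

A \emph{residual polynomial} is a real polynomial $p$ with $p(0)=1$. The first two items below are versions of the estimates in \cite{Ax,KMS,SCH}.

\begin{Lemma}\label{lem:poly}
Let $\kappa>1$, $t_1<\dots<t_L$ and $F=\bigcup_i[2^{t_i},\kappa2^{t_i}]$.
\begin{enumerate}
\item For $0<\epsilon\le1/2$ there is a residual polynomial with $|p|\le\epsilon$ on $F$ and degree at most
\[
\big\lceil\tfrac12\sqrt\kappa\ln(2/\epsilon)\big\rceil\prod_{i=2}^L\big(3+\sqrt\kappa\ln(\kappa2^{t_i-t_1})\big).
\]
\item If a residual polynomial of degree at most $m$ satisfies $|p|\le2/3$ on $F$, then
\[
m\ge c\prod_{i<L}\big(1+c(t_{i+1}-t_i)\big),
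\]
where $c>0$ depends only on $\kappa$.
\item If $p$ is a residual polynomial of degree at most $m$, every subset of $\{t:|p(2^t)|\le1/2\}$ with mutual distances at least $1$ has at most $4m$ points.
\end{enumerate}
\end{Lemma}

\begin{proof}
1. The Chebyshev residual polynomial of degree $k$ for the $i$-th interval has its zeros in that interval. Its modulus is at most $2\e^{-2k/\sqrt\kappa}$ there, and at most $1$ on $[0,\kappa2^{t_i}]$. We multiply such polynomials, starting with degree $m_1=\lceil\frac12\sqrt\kappa\ln(2/\epsilon)\rceil$ on the first interval. If the first $i-1$ factors have total degree $m_{i-1}$, their product is bounded by $(\kappa2^{t_i-t_1})^{m_{i-1}}$ on the $i$-th interval. An $i$-th factor of degree
\[
m_1+\big\lceil\tfrac12\sqrt\kappa\,m_{i-1}\ln(\kappa2^{t_i-t_1})\big\rceil
\]
gives the bound $\epsilon$ there and preserves it on the earlier intervals. Thus $m_i\le m_{i-1}(3+\sqrt\kappa\ln(\kappa2^{t_i-t_1}))$.

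2. The function $G(t)=\ln\max_{|z|=2^t}|p(z)|$ is nonnegative, and it is convex by the three circles theorem. Its slopes are at most $m\ln2$. In the disc $|z|<2\kappa$ slit along $[1,\kappa]$, the harmonic measure of the slit is at least some $\omega=\omega(\kappa)\in(0,1)$ on $|z|\le1$. With $s=\log(2\kappa)$, the two-constants theorem \cite{Ra} gives
\[
G(t_i)\le\omega\ln\tfrac23+(1-\omega)G(t_i+s).
\]
Put $G_i=G(t_i+s)+\ln\frac32$. Then $G(t_i+s)-G(t_i)\ge\omega G_i$, so every slope of $G$ to the right of $t_i+s$ is at least $\omega G_i/s$. Consequently
\[
G_{i+1}\ge G_i\big(1+\omega(t_{i+1}-t_i)/s\big),\qquad m\ln2\ge\omega G_L/s .
\]
Since $G_1\ge\ln\frac32$, the claim follows.

3. Let $2^{s_j}$ be the moduli of the zeros of $p$, so that $|p(2^t)|\ge\prod_j|1-2^{t-s_j}|$. At most $2m$ points of the subset are at distance less than $1$ from some $s_j$. Every other point $t$ satisfies
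\[
\tfrac12\ge|p(2^t)|\ge1-\sum_{j:\,s_j\ge t+1}2^{t-s_j}.
\]
When the last sum is added over these points, each $j$ contributes at most $1$. So there are at most $2m$ of them.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Apply Lemma~\ref{lem:poly}(1) to the intervals of Theorem~\ref{th:clusters}, for which $\kappa\asymp\Lambda\ell$. Each $j\le\ell+2$ contributes at most $q$ factors, each of size $O(\kappa2^j)$. The logarithm of their product is at most
\[
q\sum_{j\le\ell+2}\big(j+O(\log\kappa)\big)=\tfrac q2\ell^2+O\big(\ell\log(\Lambda\ell)\big).
\]
Finally, $\log\Lambda=1$ if $\alpha$ is not odd, and $\log\Lambda=2\ell$ if it is.
\end{proof}

\subsection{Lower bounds for all circulants}

Fix an HPD circulant $C$, and let $\nu=1/(40\alpha)$. A one-level grid frequency $\eta>0$ is \emph{admissible} if $1\le b(\eta)\le\nu\log n$. Every shell in this range contains $\gtrsim n^{1-\nu}$ admissible frequencies.

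Let $e_\eta$ be the unit Fourier vector of frequency $(\eta,0,\dots,0)$ in the variables $x_2,\dots,x_d$. Then $C(v\otimes e_\eta)=(C_\eta v)\otimes e_\eta$ for a one-level HPD circulant $C_\eta$. Define the one-level matrix $T_\eta$ and the set $\Sigma(\eta)$ by
\[
T_\eta=T_n(\varphi)+\varphi(\eta)I,\qquad\Sigma(\eta)=\spec(C_\eta^{-1}T_\eta).
\]
We first show that the sets $\Sigma(\eta)$ reappear in the $d$-level spectrum, and that a change of symbol moves them. For a periodic function $g$ of one variable put
\[
[g]=\sum_j|\hat g_j|+\sup_{J\ge1}J^\alpha\sum_{|j|\ge J}|\hat g_j| .
\]
Then $[g_1g_2]\lesssim[g_1][g_2]$. Also $[\varphi]<\infty$, because
\[
\hat\varphi_j=\frac{(-1)^j\Gamma(\alpha+1)}{\Gamma(\alpha/2+j+1)\Gamma(\alpha/2-j+1)}=O(|j|^{-\alpha-1}).
\]

\begin{Lemma}\label{lem:quasi}
Let $f(\theta)=\chi(\theta_2)f_\alpha(\theta)$ with $1\le\chi\le\gamma$ and $[\chi]\lesssim n^{9/40}$. If $\eta$ is admissible and $\lambda\in\Sigma(\eta)$, then $C^{-1}T_n(f)$ has an eigenvalue $\mu$ with $|1-\chi(\eta)\lambda/\mu|\le n^{-1/4}$.
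\end{Lemma}

\begin{proof}
Let $A=T_n(f)$, and let $T_\eta v=\lambda C_\eta v$ with $\|v\|=1$. Put $u=v\otimes e_\eta$ and
\[
z=Au-\chi(\eta)\lambda Cu=Au-\chi(\eta)(T_\eta v)\otimes e_\eta .
\]
If $e$ is a one-level unit Fourier vector of frequency $t$, the $x$-th entry of $(T_n(g)-g(t)I)e$ has modulus at most $[g]\,n^{-1/2}\delta(x)^{-\alpha}$.

The matrix $A$ is a sum of $d$ Kronecker products of one-level Toeplitz matrices, whose symbols are among $1,\varphi,\chi,\chi\varphi$ and hence are bounded. In each product, replace the factors on levels $2,\dots,d$, one at a time, by the value of their symbol at the corresponding frequency of $e_\eta$. This writes $z$ as a sum of $O(1)$ vectors $z'$, each of which satisfies, for some level $i$,
\[
\sum_x\delta(x_i)^\alpha|z'_x|^2\lesssim\frac{[\chi]^2}{n}\sum_{j=0}^{n-1}\delta(j)^{-\alpha}\lesssim\frac{[\chi]^2}{n}.
\]
By Lemma~\ref{lem:model} we have $A\gtrsim W$ and $A\gtrsim S$. Hence $z^*A^{-1}z\lesssim n^{-22/40}$ and $u^*Au\gtrsim2^{-\alpha b(\eta)}\ge n^{-1/40}$. It follows that
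\[
\|(I-\chi(\eta)\lambda A^{-1}C)u\|_A\lesssim n^{-21/80}\|u\|_A .
\]
Since $A^{-1}C$ is self-adjoint in the $A$-inner product, the claim follows.
\end{proof}

The next lemma is the obstruction. A determinant identity forces the gaps between clusters to act as the digits of a number system that represents $\asymp\log n$ different values.

\begin{Lemma}\label{lem:gaps}
Let $t_1<\dots<t_L$. Suppose that, for every integer $k\in[1,\nu\log n]$, there is an admissible $\eta$ with $b(\eta)=k$ such that all points of $\log\Sigma(\eta)$ are within $O(1)$ of $\{t_1,\dots,t_L\}$. Let $g_1\ge\dots\ge g_{L-1}$ be the gaps $t_{i+1}-t_i$ in decreasing order, and let $g_j=0$ for $j\ge L$. Then
\begin{equation}\label{eq:gaps}
\log n\lesssim(q+1)^jL\,(g_j+\ell)\qquad\text{for all }j\ge1 .
\end{equation}
\end{Lemma}

\begin{proof}
Fix $k$ and its frequency $\eta$. We work with one level and set
\[
S_\eta=\sum_b2^{-\alpha\min(b,k)}P_b,\qquad M_\eta=S_\eta+\Pi .
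\]
Let $\mu_i$ be the eigenvalues of $(M_\eta,C_\eta)$, and $\mu_i^0$ those of $(S_\eta,C_\eta)$. Lemma~\ref{lem:model} and $\varphi(\eta)\asymp2^{-\alpha k}$ give $M_\eta\lesssim T_\eta\lesssim\Lambda M_\eta$. So every $\log\mu_i$ is within $O(\ell)$ of $\{t_1,\dots,t_L\}$.

The same holds for $\log\mu_i^0$. Indeed, the corresponding eigenvector can be taken to be a unit Fourier vector $e$, and $(M_\eta-\mu_i^0C_\eta)e=\Pi e$. Since $M_\eta\ge\Pi$,
\[
(\Pi e)^*M_\eta^{-1}\Pi e\le\|\Pi e\|^2=q/n,\qquad e^*M_\eta e\ge n^{-1/40}.
\]
As in Lemma~\ref{lem:quasi}, some eigenvalue of $(M_\eta,C_\eta)$ is then within a factor $2$ of $\mu_i^0$.

Consider
\[
\xi(t)=\#\{i:\log\mu_i>t\}-\#\{i:\log\mu_i^0>t\}.
\]
By interlacing, $\xi$ takes values in $\{0,\dots,q\}$. It has compact support, and all its jumps are within $O(\ell)$ of $\{t_1,\dots,t_L\}$. Hence
\begin{equation}\label{eq:digits}
\int\xi\,dt=\sum_{i<L}\xi_ig_i+O(L\ell)\quad\text{for some }\xi_i\in\{0,\dots,q\}.
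\end{equation}
On the other hand, $\int\xi\,dt=\log\det(S_\eta^{-1}M_\eta)=\log\det(I+\Pi S_\eta^{-1}\Pi)$, which does not depend on $C$. For $y=\sum_rc_ry_r\in Y$, Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:gram}
y^*S_\eta^{-1}y\asymp\sum_r|c_r|^2\sum_b2^{\alpha\min(b,k)-(2r+1)b}\asymp\sum_r2^{\beta_rk}|c_r|^2 .
\end{equation}
Therefore $\int\xi\,dt=k\sum_r\beta_r+O(1)$.

Once the digits of the $j-1$ largest gaps are given, \eqref{eq:digits} confines $k$ to an interval of length $O(L(g_j+\ell))$. There are at most $(q+1)^{j-1}$ choices of these digits, and $k$ takes $\asymp\log n$ values. This proves \eqref{eq:gaps}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
1. Let $m=\Iter(A,C)$. Take a maximal subset $\{t_1,\dots,t_L\}$ of $\log\spec(C^{-1}A)$ with mutual distances at least $1$. By Lemma~\ref{lem:poly}(3), $L\le4m$. The min-max principle and Lemma~\ref{lem:quasi} with $\chi=1$ show that $\log\Sigma(\eta)$ is within $O(1)$ of this subset for every admissible $\eta$. Now \eqref{eq:gaps} with $j=L$ gives $2^\ell\lesssim(q+1)^{4m}m\ell$, and so $m\gtrsim\ell$.

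2. Let $m$ be the maximum of $\Iter(T_n(f),C)$ over the continuous even $f$ with $f_\alpha\le f\le\gamma f_\alpha$. If $m>n^\nu$, items 2 and 3 both hold. So assume $m\le n^\nu$.

Divide $(0,\infty)$ into the bins $J_j=[\gamma^{j/2},\gamma^{(j+1)/2})$, $j\in\mathbb Z$. By the argument of item 1 with $A=T$, the sets $\Sigma(\eta)$ with $\eta$ admissible together meet only $O(m)$ bins. Call a bin \emph{popular} if it meets $\Sigma(\eta)$ for at least $n^{1-3\nu}$ admissible $\eta$. The number of admissible $\eta$ for which $\Sigma(\eta)$ meets a bin that is not popular is $O(n^{1-2\nu})=o(n^{1-\nu})$. Hence Lemma~\ref{lem:gaps} applies to the logarithms $t_1<\dots<t_L$ of the left endpoints of the popular bins.

We now construct a symbol that fills the bin to the right of each popular bin with eigenvalues. For each popular $J_j$, cut $J_{j+1}$ into $8m^2$ equal pieces. There are $O(m^3)=O(n^{3\nu})$ pieces in all. To each piece $Q\subset J_{j+1}$ assign an admissible $\eta_Q$ and a number $\lambda_Q\in\Sigma(\eta_Q)\cap J_j$. We can do this so that the $\eta_Q$ are at least $2h$ apart, where $h=c_0n^{-6\nu}$ and $c_0$ is a small constant. Indeed, if they are chosen one after another, the earlier choices exclude only $O(c_0n^{1-3\nu})$ frequencies.

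Let $\mu_Q$ be the midpoint of $Q$, so that $1\le\mu_Q/\lambda_Q\le\gamma$. Fix a smooth function $\psi$ with $0\le\psi\le1$, $\psi(0)=1$ and support in $(-1,1)$. On $[-\pi,\pi]$ define
\[
\chi(t)=1+\sum_Q\Big(\frac{\mu_Q}{\lambda_Q}-1\Big)\psi\Big(\frac{|t|-\eta_Q}{h}\Big).
\]
The bumps have disjoint supports that avoid $0$ and $\pm\pi$. So $\chi$ is smooth and even, $1\le\chi\le\gamma$, and $\chi(\eta_Q)\lambda_Q=\mu_Q$. The Fourier coefficients of each bump are $O(h(1+h|j|)^{-\alpha-1})$. Therefore
\[
[\chi]\lesssim n^{3\nu}h^{-\alpha}\lesssim n^{9\alpha\nu}=n^{9/40}.
\]
Put $f=\chi(\theta_2)f_\alpha$. Each piece has relative length $\gtrsim m^{-2}\ge n^{-1/20}$. By Lemma~\ref{lem:quasi}, each piece contains an eigenvalue of $C^{-1}T_n(f)$.

By the definition of $m$, some residual polynomial $p$ of degree at most $m$ has $|p|\le1/2$ at a point of every piece. Let $J$ be the closure of one of the subdivided bins. Markov's inequality $\max_J|p'|\le2m^2|J|^{-1}\max_J|p|$ gives $\max_J|p|\le\frac12+\frac14\max_J|p|$, that is, $\max_J|p|\le\frac23$. Lemma~\ref{lem:poly}(2) with $\kappa=\sqrt\gamma$ yields
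\begin{equation}\label{eq:prod}
m\ge c\prod_{j\ge1}(1+cg_j).
\end{equation}
Every gap is at least $\frac12\log\gamma$, and so $L\lesssim\log(2m)$.

If $m>2^{\ell^2}$ we are done. Otherwise $L\lesssim\ell^2$, and \eqref{eq:gaps} gives
\[
1+cg_j\gtrsim\frac{g_j+\ell}{\ell}\gtrsim\frac{2^\ell}{\ell^3(q+1)^j}.
\]
We insert this in \eqref{eq:prod} for $1\le j\le\ell/\log(q+1)$ and obtain
\[
\log m\ge\sum_{1\le j\le\ell/\log(q+1)}\big(\ell-j\log(q+1)-O(\log\ell)\big)=\frac{\ell^2}{2\log(q+1)}-O(\ell\log\ell).
\]

3. We keep the notation of item 2, with $m\le n^\nu$. The hypotheses give $C_\eta\asymp S_\eta$ and $T_\eta\asymp M_\eta$. By \eqref{eq:gram}, $\max\Sigma(\eta)\asymp2^{\beta b(\eta)}$. In every admissible shell some $\Sigma(\eta)$ meets only popular bins, so $L\gtrsim\log n$. Together with $L\lesssim\log(2m)$, this gives $m\ge n^c$.
\end{proof}

\subsection{The staggered DG pressure matrix}

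In this subsection $\alpha=2$.

\begin{Corollary}\label{cor:block}
Let $f$ be a Hermitian $s\times s$ matrix-valued trigonometric polynomial with $f(\theta)\gtrsim|\theta|^2I_s$ on $[-\pi,\pi]^d$. Assume that $\ker f(0)$ is spanned by a unit vector $e$. Let $K_N=T_n(f)+E_n$, where $E_n$ is positive semidefinite, has norm $O(1)$, and is supported on the boundary cells. Then the block circulant
\[
\mathcal R=R\otimes ee^*+I\otimes(I_s-ee^*)
\]
satisfies $\Iter(K_N,\mathcal R;\epsilon)\le2^{\ell^2/2+O(\ell\log\ell)}\ln(2/\epsilon)$ for $0<\epsilon\le1/2$. The constants depend on $f$ and on the bound for $\|E_n\|$.
\end{Corollary}

\begin{proof}
The function $e^*fe$ is smooth, nonnegative and zero at the origin, so it is $O(|\theta|^2)$. For $z=te+y$ with $y\perp e$, this gives $z^*fz\lesssim|\theta|^2|t|^2+\|y\|^2$. Conversely, $|\theta|^2|t|^2\lesssim z^*fz$ by hypothesis. By compactness $f$ is uniformly positive on $e^\perp$, and so
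\[
\|y\|^2\lesssim y^*fy\le2z^*fz+2|t|^2e^*fe\lesssim z^*fz .
\]
Thus $f\asymp f_2\,ee^*+I_s-ee^*$, and $T_n(f)\asymp T\otimes ee^*+I\otimes(I_s-ee^*)$. Since $E_n\lesssim W\otimes I_s$, Lemma~\ref{lem:model} shows that $K_N\asymp T_n(f)$. Every eigenvalue of $\mathcal R^{-1}K_N$ is therefore within a constant factor of a point of $\spec(R^{-1}T)\cup\{1\}$. The inclusion of Theorem~\ref{th:clusters} holds with other constants, and the proof of Theorem~\ref{th:upper} applies.
\end{proof}

The corollary applies to the matrix studied in \cite{source}, with quadratic elements, $d=2$ and pressure boundary conditions. It is shown there that $E_n$ is positive semidefinite and block diagonal, with fixed blocks on the boundary cells. The order of the zero of the symbol is checked numerically in \cite{source}, so we verify the hypotheses on $f$ directly.

Take unit cells in one dimension. Let $u$ be piecewise quadratic with $u(x-1)=zu(x)$, $z=\e^{\iota\theta}$, and write $u'=a+b(x-\frac12)$ on $(0,1)$. The one-dimensional symbol is equivalent to the sum of the squared moduli of the moments of the distributional derivative of $u$ against $1,x,x^2$ on the dual cell $(-\frac12,\frac12)$. The last two moments are
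\[
\frac{1-z}{8}\,a-\frac{1+z}{48}\,b,\qquad\frac{1+z}{24}\,a-\frac{1-z}{192}\,b .
\]
The determinant of this system is $(z^2+14z+1)/4608$, which has no zero on $|z|=1$. So these two moments control $a$ and $b$. The moment against $1$ then controls the jump $(1-z)u(0^+)-za$. Hence the symbol dominates a constant times $|\theta|^2|u(0^+)|^2+|a|^2+|b|^2$, and at $\theta=0$ its kernel consists of the constants. Up to fixed mass matrices, $f$ is the Kronecker sum of the one-dimensional symbols. Both hypotheses follow.

\begin{Remark}
With $N$ unknowns, each PCG step costs $O(N\log N)$ operations. At a fixed tolerance, the pressure system is thus solved in $N\exp(O((\log\log N)^2))$ operations using one fixed block circulant. This is an asymptotic statement in exact arithmetic. We have not tested $\mathcal R$ numerically, and we do not claim that it beats the preconditioner of \cite{source} on the grids used there, or that it beats multigrid.
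\end{Remark}

\section{Conclusions}\label{sec:conc}

For symbols comparable to $|\theta|^\alpha$, $\alpha>1$, the known barriers for multilevel circulants do not force a polynomial number of PCG iterations. The explicit circulant \eqref{eq:R} needs $\exp(O((\log\log n)^2))$ iterations. No HPD circulant does better on the whole class, apart from the constant in the exponent, and for $1<\alpha<3$ that constant is determined as well.

Three questions remain open. If the circulant may be tailored to a single matrix, our bounds leave the range between $\log\log n$ and $\exp(O((\log\log n)^2))$. For $\alpha\ge3$, the leading constant in Corollary~\ref{cor:minimax} is not known. Finally, we have not treated symbols with several zeros or with anisotropic zeros.

\end{document}
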